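# Exact linear ramps in the spectral form factors of non-interacting fermions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-interacting fermions whose on-site potentials are the eigenphases of a circular ensemble have an exponentially growing spectral form factor (SFF), whereas a linear ramp is usually attributed to interactions. We show that this distinction does not extend to general correlated potentials. For every number of sites $L$, we construct an explicit, finely tuned ensemble whose many-body SFF equals $t$ at *every* integer time $1\le t\le\mathcal D=2^L$, exactly as for a Haar random unitary of dimension $\mathcal D$. The same ramp arises from the single-particle spectrum of any of Dyson's three ensembles after a perturbation which, with high probability, moves all but $O(\ln^2L)$ levels by much less than a level spacing. A variant reproduces the unitary or orthogonal ramp and plateau at all integer times except multiples of $\mathcal D/2$. Another has no revivals, at the price of an explicit error. Finally, we prove that the agreement cannot extend to higher moments. Every free-fermion unitary $\mathcal U$ has $|\mathrm{Tr}\,\mathcal U^t|\ge\mathcal D^{5/9}$ at some time $0<t<4\mathcal D$. In every ensemble, each moment of order $p>2$ exceeds its random matrix value by a power of $\mathcal D$ at some such time.

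## I. Introduction

The spectral form factor (SFF) is one of the standard tests for quantum chaos [1]. In a chaotic many-body system it is expected to grow linearly until the Heisenberg time, which is of the order of the Hilbert space dimension. Such ramps have been derived in several solvable interacting circuits [2].

We study this test for number-conserving free fermions on $L$ sites. In the single-particle eigenbasis, the evolution operator, its trace and the SFF are

$$
\mathcal U=\exp\Big(-i\sum_{j=0}^{L-1}\theta_jn_j\Big),\qquad Z(t)=\mathrm{Tr}\,\mathcal U^t,\qquad \mathcal K(t)=\langle|Z(t)|^2\rangle. \tag{1}
$$

Throughout, $t$ is an integer, $\mathcal D=2^L$, and an *ensemble* is any probability distribution of the potentials $\boldsymbol\theta$. The many-body quasienergies are $\Theta(\boldsymbol n)=\boldsymbol n\cdot\boldsymbol\theta$, so that

$$
|Z(t)|^2=\prod_j(2+2\cos t\theta_j). \tag{2}
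$$

Free fermions with random matrix single-particle levels were found to have an exponential ramp in Refs. [3]. Ikeda, Vidmar and Flynn [4,5] made this exact. For potentials drawn from the circular unitary ensemble (CUE), they showed that

$$
\mathcal K(t)=(N+1)^t\Big(\frac{N+2}{N+1}\Big)^{L-Nt},\qquad N=\lfloor L/t\rfloor, \tag{3}
$$

which saturates at $t=L$. They found similar growth for the orthogonal and symplectic ensembles (COE and CSE). They attribute it to the linearity of $\Theta(\boldsymbol n)$ and read it as a signature of single-particle random matrix statistics. This suggests two extensions: that free fermions cannot have a random matrix ramp, and that Dyson statistics at the single-particle level force an exponential one.

In this work, we show that both extensions fail, and we identify a statement that does hold for all free fermions. Our main example is an ensemble with

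$$
\mathcal K(t)=t\qquad(1\le t\le2^L) \tag{4}
$$

for every $L$ (Theorem 1). It can be chosen so that its single-particle spacing statistics are asymptotically those of the COE, CUE or CSE (Theorem 2). These ensembles have a revival at $t=2\mathcal D$, which can be avoided if an explicit error in the ramp is allowed (Theorem 3). In the other direction, no ensemble reproduces a moment $\langle|Z(t)|^p\rangle$ with $p>2$ throughout the window $0<t<4\mathcal D$ when $L$ is large (Theorem 4). Moreover, a linear ramp lasting until $\mathcal D^\tau$ with $2/3<\tau\le1$ must come from atypical samples or times (Theorem 5).

The closest earlier example is due to Das, Garg, Krishnan and Kundu [6]. They observed a ramp of logarithmic slope one for $E_n=\ln n$, the spectrum of a free Bose gas with infinitely many modes. Form factors of randomly perturbed, equally spaced spectra appear in Refs. [6,7]. There the levels are displaced individually, whereas we control only $L$ numbers. Tao, and Lagarias and Rodgers, showed that a spectrum confined to a lattice can have the exact CUE ramp [8]. Our first example realizes the form factor of their process with free fermions.

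On the side of lower bounds, Refs. [9,10] show that free fermions have anomalous SFF fluctuations, assuming rationally independent levels and an infinitely long time average. Our bounds assume nothing about the levels and apply within a few Heisenberg times. The classical power sum bound [11], which holds for arbitrary spectra, gives only $\max_t|Z(t)|\gtrsim\mathcal D^{1/2}$ in this window.

We proceed as follows. Section II collects the random matrix results used for comparison. Section III constructs the exact ramp, Sec. IV makes it compatible with Dyson statistics, and Sec. V removes the revivals. Section VI proves the bounds for arbitrary potentials, and Sec. VII discusses what remains open.

## II. Overview of the circular ensembles

In this section, we describe the form factors to be reproduced and record a tail estimate for traces. Densities of angles are taken with respect to $dx/2\pi$. We will often use the Fejér kernel

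$$
F_d(x)=\sum_{|s|<d}\Big(1-\frac{|s|}d\Big)e^{isx}\ge0. \tag{5}
$$

### A. Admissible form factors

We call a sequence $K$ *admissible in dimension $d$* if

$$
K(t)=d\,[1-\phi(t)],\qquad\phi(t)=\langle\cos tx\rangle\ge0\qquad(t\ge1) \tag{6}
$$

for some symmetric random angle $x$. The CUE form factor $\min(t,d)$ is admissible, with $x$ drawn from $F_d$.

More generally, any convex sequence with $\phi(0)=1$ and $\phi(\infty)=0$ is a mixture of the triangles $(1-t/m)_+$, by Pólya's criterion. This covers the COE, whose form factor for $d\ge2$ is [12]

$$
K(t)=\begin{cases}
2t-t\displaystyle\sum_{m=1}^t\frac1{m+(d-1)/2}&(t\le d),\\[3mm]
2d-\displaystyle\sum_{k=-(d-1)/2}^{(d-1)/2}\frac{t^2}{t^2-k^2}&(t\ge d-1).
\end{cases} \tag{7}
$$

The first expression vanishes at $t=0$ and the second tends to $d$. Both are concave on their ranges, and they agree at $t=d-1$ and $t=d$. Hence $\phi$ is convex.

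Form factors add under direct sums of independent circular ensembles, because the traces have mean zero. Direct sums of CUE and COE blocks are therefore admissible. An example is $K(t)=\sum_{n=0}^L\min\big(t,\binom Ln\big)$, the SFF of a Haar random interacting unitary that conserves fermion number.

### B. Tails of the traces

Let $\vartheta_1,\dots,\vartheta_d$ be the distinct eigenphases of a circular ensemble. For integers $s\ge1$ and $|\lambda|\le1/2$, we claim that

$$
\Big\langle\exp\Big(\lambda\sum_j\cos s\vartheta_j\Big)\Big\rangle\le\exp(C\lambda^2d\,\ell), \tag{8}
$$

where $C$ is an absolute constant, $\ell=1$ for the COE and CUE, and $\ell=\ln 2d$ for the CSE.

*Proof.* Since $e^z\le e^{z^2}(1+z)$ for $|z|\le1/2$, it suffices to bound $\langle\prod_jf(\vartheta_j)\rangle$ for $f(x)=1+\lambda\cos sx$.

For the CUE and any $f\ge0$, this average is a positive semidefinite Toeplitz determinant. Hadamard's inequality bounds it by $\hat f(0)^d$.

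For the COE, merge two independent spectra and keep one of the two alternating subsets at random. The result is a CUE spectrum [13]. Applying $XX'\le(X^2+X'^2)/2$ to the products over the two subsets gives

$$
\Big\langle\prod f\Big\rangle_{\rm COE}^2\le\Big\langle\prod f^2\Big\rangle_{\rm CUE}\le(1+\lambda^2/2)^d .
$$

For the CSE, de Bruijn's formula gives $\langle\prod f\rangle^2=\det\big[\frac{k+l}{2k}\hat f(k-l)\big]$, where $k,l$ run over the half-integers in $(-d,d)$ [14]. Conjugate this matrix by $\mathrm{diag}(|k|^{1/2})$. Its diagonal entries equal one. Its other nonzero entries have $|k-l|=s$ and squared modulus at most $\lambda^2d\,(|k|^{-1}+|l|^{-1})/8$. These squares sum to $O(\lambda^2d\ln2d)$, and Hadamard's inequality for the rows completes the proof. ∎

Taking $\lambda=\pm d^{-1/2}/2$ and using rotation invariance, we obtain for the COE and CUE

$$
\langle|\mathrm{Tr}\,U^t|^p\rangle\le C_p\,d^{p/2}\qquad(t\ge1). \tag{9}
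$$

## III. Exact linear ramp

In this section, we prove Eq. (4). We first choose potentials for which each time $0<t<\mathcal D$ is assigned to exactly one vanishing factor in Eq. (2). We then detune a single mode, which restores the trace only at the times assigned to that mode.

### A. Dyadic potentials

Let $\Gamma_j$ be the set of odd multiples of $\pi/2^j$, taken modulo $2\pi$. Its uniform average satisfies

$$
\langle e^{it\gamma}\rangle_{\Gamma_j}=\begin{cases}(-1)^{t/2^j}&(2^j\mid t),\\0&\text{otherwise}.\end{cases} \tag{10}
$$

Let $v(t)$ be the exponent of the largest power of two dividing $t$, with $v(0)=\infty$. For any choice of $\gamma_j\in\Gamma_j$, we have

$$
t\gamma_j\equiv0\quad(j<v(t)),\qquad t\gamma_j\equiv\pi\quad(j=v(t)) \tag{11}
$$

modulo $2\pi$. The remaining modes enter through the product

$$
R(t)=\prod_{v(t)<j<L}(1+\cos t\gamma_j). \tag{12}
$$

We call a distribution on $\Gamma_0\times\dots\times\Gamma_{L-1}$ *flat* if $\langle R(t)\rangle=1$ whenever $\mathcal D\nmid t$. By Eq. (10), independent uniform choices of the $\gamma_j$ are flat.

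### B. Detuning one mode

Draw $\boldsymbol\gamma$ from a flat distribution. Independently, draw a symmetric angle $x$ with $\langle\cos tx\rangle=\phi(t)$, and an integer $a\ge0$ with probability $2^{-a-1}$. Set

$$
\theta_j=\gamma_j+x\,\delta_{ja}. \tag{13}
$$

No mode is detuned if $a\ge L$, which has probability $1/\mathcal D$.

Fix a time with $v=v(t)<L$. If $a\ne v$, then $Z(t)=0$ by Eq. (11). If $a=v$, then

$$
|Z(t)|^2=4^v\cdot2(1-\cos tx)\cdot2^{L-1-v}R(t).
$$

The probability $2^{-v-1}$ of this event cancels the dependence on $v$, leaving

$$
\mathcal K(t)=\frac{\mathcal D}2\,[1-\phi(t)]\qquad(\mathcal D\nmid t). \tag{14}
$$

### C. Closed-form SFF

It remains to choose $x$. For odd $m$ with $0<m<2\mathcal D$, let

$$
\Pr\Big(x=\frac{\pi m}{\mathcal D}\Big)=\frac1{\mathcal D^2\sin^2(\pi m/2\mathcal D)}. \tag{15}
$$

**Theorem 1.** *(a) For every $L\ge1$ and every flat distribution, the ensemble defined by Eqs. (13) and (15) has $\mathcal K(t)=t$ for all $1\le t\le\mathcal D$.*

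*(b) Let $L\ge2$ and let $K$ be admissible in dimension $\mathcal D$. There is an ensemble with $\mathcal K(t)=K(t)$ at every time $t\ge1$ that is not a multiple of $\mathcal D/2$.*

*Proof.* (a) Consider the square wave of period $2\mathcal D$ that equals $+1$ on $\mathcal D$ consecutive integers and $-1$ on the next $\mathcal D$. The weights (15) are the squared moduli of its Fourier coefficients. They therefore sum to one, and $\phi$ is the autocorrelation of the wave:

$$
\phi(t)=1-2t/\mathcal D\qquad(0\le t\le\mathcal D).
$$

Equation (14) now gives $\mathcal K(t)=t$ for $1\le t<\mathcal D$. At $t=\mathcal D$, a detuned mode has $t\theta_a\equiv\pi$, so the trace vanishes. With probability $1/\mathcal D$ no mode is detuned and $|Z|^2=\mathcal D^2$. Hence $\mathcal K(\mathcal D)=\mathcal D$.

(b) Apply Eq. (14) to $L-1$ modes, with the angle $x$ from Eq. (6), and set the last potential to zero. That mode contributes a factor of four, so $\mathcal K(t)=\mathcal D[1-\phi(t)]$ unless $\mathcal D/2$ divides $t$. ∎

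Part (b) applies to the many-body CUE and COE and to the number-conserving ensemble of Sec. II A.

In part (a), the potentials lie in distinct sets $\Gamma_j$ with $j\le L$, so the eigenvalues of $\mathcal U$ are distinct $2\mathcal D$-th roots of unity. The SFF is thus even and $2\mathcal D$-periodic, with a full revival at $t=2\mathcal D$. At all times it equals the SFF of the "alternative" CUE of Refs. [8].

## IV. Linear ramp with Dyson statistics

The sets $\Gamma_j$ become exponentially dense, so most levels of a given single-particle spectrum can be rounded to them at little cost. In this section, we show how to do so while keeping the distribution exactly flat.

Our strategy uses the first few modes as a switch. At every time when the rounded levels could affect $\langle R(t)\rangle$, the contribution of the first modes is dominated by a rare event. On that event, we replace the rounded levels by nearly uniform ones, with a small bias that cancels the remaining error.

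**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $W\ge L\ge2$ be integers, and suppose that $L$ angles $\vartheta_j$ satisfy*

$$
\Big(\sum_j\cos s\vartheta_j\Big)^2\le\Lambda L\qquad(1\le s\le2W). \tag{16}
$$

*Then there are a labeling of the $\vartheta_j$ and an ensemble such that $\mathcal K(t)=t$ for all $1\le t\le\mathcal D$ and, with probability at least $1-3LW^{-1/2}$,*

$$
|e^{i\theta_j}-e^{i\vartheta_j}|\le W^{-1/4}
$$

*for all but at most $C(\Lambda+\ln W)$ indices $j$.*

The proof occupies the next three subsections. Put $r=\lceil C_0(\Lambda+\ln W)\rceil$, where $C_0$ is a large absolute constant. If $r\ge L$, Theorem 1(a) already gives the claim. We may therefore assume $r<L$, $\Lambda\le L/4$ and $2^r\ge4W$. We will twice use the elementary inequality

$$
\sqrt{1+z}\le1+z/2-z^2/12\qquad(|z|\le1). \tag{17}
$$

### A. Ordering the levels

For $1\le s<W$ and $r\le k\le L$, define

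$$
c_j(s)=\Big(1-\frac sW\Big)\cos s\vartheta_j,\qquad G_k(s)=\prod_{r\le j<k}[1+c_j(s)].
$$

We claim that some labeling satisfies

$$
G_k(s)\le B\equiv W^4e^{6\Lambda}\qquad\text{for all }k,s. \tag{18}
$$

Write $m_s=L^{-1}\sum_j\cos s\vartheta_j$ and $\lambda=1-s/W$. Equation (16) gives $m_s^2\le\Lambda/L$ and $m_{2s}\ge-1/2$. By Eq. (17),

$$
\frac1L\sum_j\sqrt{1+c_j(s)}\le1+\frac{\lambda m_s}2-\frac{\lambda^2}{48}\le1+3m_s^2\le1+\frac{3\Lambda}L .
$$

For a uniformly random labeling, Maclaurin's inequality then bounds the mean of $\sqrt{G_k(s)}$ by $e^{3\Lambda}$. There are at most $W^2$ pairs $(k,s)$. Some labeling therefore has $\sum_{k,s}\sqrt{G_k(s)}\le W^2e^{3\Lambda}$, which implies Eq. (18).

### B. Switching on a rare event

Draw $\gamma_0,\dots,\gamma_{r-1}$ independently and uniformly, and put

$$
R_0(s)=\prod_{v(s)<j<r}(1+\cos s\gamma_j),\qquad\epsilon=\frac1{4WB}.
$$

Let $\mathcal G$ be the event that $R_0(s)\le\epsilon$ for all $1\le s<W$.

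The factor with $j=v(s)+1$ equals one. For larger $j$, Eqs. (10) and (17) give $\langle\sqrt{1+\cos s\gamma_j}\rangle\le23/24$. By Markov's inequality,

$$
\Pr(\mathcal G^c)\le W\epsilon^{-1/2}(23/24)^{r-2-\log_2W}\le1/W \tag{19}
$$

when $C_0$ is large enough. Since $\langle R_0(s)\rangle=1$, we also have

$$
\epsilon_s\equiv\langle R_0(s)\mathbf 1_{\mathcal G}\rangle\le\epsilon,\qquad\langle R_0(s)\mathbf 1_{\mathcal G^c}\rangle=1-\epsilon_s .
$$

Given the first $r$ modes, draw the remaining $\gamma_j\in\Gamma_j$ independently. Their densities relative to the uniform distribution on $\Gamma_j$ are

$$
F_W(\gamma-\vartheta_j)\quad\text{on }\mathcal G,\qquad 1+2\sum_{s=1}^{W-1}c_j'(s)\cos s\gamma\quad\text{on }\mathcal G^c, \tag{20}
$$

where

$$
c_j'(s)=\epsilon_s\,\frac{G_j(s)-G_{j+1}(s)}{1-\epsilon_sG_j(s)}.
$$

Equation (18) gives $|c_j'(s)|\le1/(2W)$, so the second density is nonnegative. Both densities have constant term one and degree less than $W$, so they are normalized by Eq. (10).

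The product $G_k'(s)=\prod_{r\le j<k}[1+c_j'(s)]$ telescopes, with the result

$$
\epsilon_sG_k(s)+(1-\epsilon_s)G_k'(s)=1\qquad(r\le k\le L). \tag{21}
$$

### C. Flatness

Let $j\ge r$ and condition on the first $r$ modes. By Eq. (10), the mean of $\cos t\gamma_j$ vanishes if $t$ is at distance at least $W$ from $2^j\mathbb Z$. If $t=2^jm+s$ with $0<|s|<W$, the mean is $(-1)^mc_j(|s|)$ on $\mathcal G$ and $(-1)^mc_j'(|s|)$ on $\mathcal G^c$.

Now fix $t$ with $\mathcal D\nmid t$. Write $t=t_0+s$, where $2^r\mid t_0$ and $|s|\le2^{r-1}$. There are three cases.

1. If $s=0$, then $v(t)\ge r$. For $j>v(t)$, the distance from $t$ to $2^j\mathbb Z$ is at least $2^r$. Every factor of $R(t)$ has conditional mean one.

2. If $|s|\ge W$, every factor with $j\ge r$ has conditional mean one. The other factors form $R_0(s)$, which has mean one.

3. If $0<|s|<W$, the factors with $j<r$ form $R_0(|s|)$. Put $k=\min(v(t_0),L)$ and omit the argument $|s|$. On $\mathcal G$, the remaining factors have means $1+c_j$ for $r\le j<k$, $1-c_k$ for $j=k$, and one for $j>k$. Their product is $2G_k-G_{k+1}$ if $k<L$, and $G_L$ if $k=L$. The same holds on $\mathcal G^c$ with primes. Equation (21) gives $\langle R(t)\rangle=1$ for either value of $k$.

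The distribution is therefore flat, and Theorem 1(a) gives the exact ramp.

On $\mathcal G$, the Fejér density gives $\langle|e^{i\gamma_j}-e^{i\vartheta_j}|^2\rangle=2/W$ for each $j\ge r$. All of these displacements are at most $W^{-1/4}$, except with probability $2LW^{-1/2}$. The only other modes that move are the first $r$ and the detuned one. Together with Eq. (19), this proves Theorem 2. ∎

### D. Application to the COE, CUE and CSE

Let $\boldsymbol\vartheta$ be the spectrum of an $L\times L$ matrix from any of the three circular ensembles, counted with multiplicity. Fix an integer $A\ge2$ and take $W=L^{4A}$. Equation (8) with $\lambda=\pm d^{-1/2}/2$, followed by a union bound over $s$, shows that Eq. (16) holds with $\Lambda=O_A(\ln^2L)$ except with probability $1/W$. We apply Theorem 2 when it holds and use the uniform flat distribution otherwise.

**Corollary.** *For fixed $A\ge2$ and large $L$, each of Dyson's ensembles can be coupled to an ensemble satisfying Eq. (4) exactly. With probability at least $1-L^{-A}$, all but $O_A(\ln^2L)$ single-particle eigenvalues move by at most $L^{-A}$.*

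The limiting distribution of single-particle spacings is thus unchanged. The square root of the single-particle form factor changes by $O_A(\ln^2L)$ for $t\le L^{A-1}$, compared with a plateau of order $\sqrt L$. Nevertheless, for the CUE, the many-body SFF at $t=L$ drops from the value $2^L$ in Eq. (3) to $L$.

## V. Ramps without revivals

In this section, we replace the dyadic lattice by a lattice of prime order. Every mode can then be dephased, and the resulting SFF never exceeds its plateau.

**Theorem 3.** *Let $L\ge3$, let $q=\mathcal D/2+g$ be a prime with $g>0$, and let $K=\mathcal D(1-\phi)$ be admissible in dimension $\mathcal D$. There is an ensemble such that, for all $t\ge1$,*

$$
K(t)\le\mathcal K(t)\le\mathcal D,\qquad\mathcal K(t)-K(t)\le\Big(4g+\frac{2\pi^2Lt^2}{\mathcal D}\Big)\phi(t). \tag{22}
$$

*Proof.* Let $\xi$ have density proportional to $\big|\sum_{k=1}^{q-1}\sin(\pi k/q)e^{ik\xi}\big|^2$, and put $\rho(t)=\langle\cos t\xi\rangle$. Then $\rho\ge0$, $\rho(t)=0$ for $t\ge q$, and $\rho(1)=\cos(\pi/q)$. Since $1-\cos t\xi\le t^2(1-\cos\xi)$,

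$$
1-\rho(t)\le\frac{\pi^2t^2}{2q^2}. \tag{23}
$$

Independently draw $u$ uniformly from $\{1,\dots,q-1\}$, copies $\xi_j$ of $\xi$, and $x$ as in Eq. (6). Define the first $L-1$ potentials by

$$
\theta_j=2\pi\,2^ju/q+\xi_j+x\,\delta_{j0}\qquad(0\le j\le L-2).
$$

After averaging over $x$ and the $\xi_j$, these modes contribute

$$
\frac{\mathcal D}2\prod_{j=0}^{L-2}\big[1+\rho_j\cos(2\pi2^jtu/q)\big],
$$

where $\rho_0=\rho(t)\phi(t)$ and $\rho_j=\rho(t)$ for $j>0$.

Expand the product in exponentials. The frequencies are $\sum_j\sigma_j2^j$ with $\sigma_j\in\{0,\pm1\}$. They have modulus less than $q$ and vanish only for $\boldsymbol\sigma=0$. For $1\le t<q$, the product therefore sums to $q$ over all residues $u$. Removing $u=0$ leaves the average contribution

$$
\frac{\mathcal D}2\,\frac{q-P(1+\rho\phi)}{q-1},\qquad P(t)=[1+\rho(t)]^{L-2}. \tag{24}
$$

This also holds for $t\ge q$, where $\rho=0$.

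The sequence $y=(P-1)/(q-1)$ is the Fourier transform of a positive symmetric measure of mass $y(0)<1/2$. Hence $\sum_{m\ge1}y^m$ is the transform of a positive measure of mass less than one. Complete this measure to a probability distribution by adding a uniform part, and draw the last potential from it independently. That mode contributes $2/(1-y)=2(q-1)/(q-P)$. Multiplying by Eq. (24), we obtain the closed form

$$
\mathcal K(t)=\mathcal D\,[1-\psi(t)\phi(t)],\qquad\psi=\frac{\rho P}{q-P}. \tag{25}
$$

Since $P\le\mathcal D/4<q/2$, we have $0\le\psi\le1$. Bernoulli's inequality gives

$$
1-\psi=\frac{q-(1+\rho)^{L-1}}{q-P}\le\frac2q\Big[g+\frac{\mathcal DL}4(1-\rho)\Big].
$$

Equation (22) follows from Eq. (23) and $q>\mathcal D/2$. ∎

For large $X$, the interval $[X-X^{0.525},X]$ contains a prime [15]. We may thus take $g\le\mathcal D^{0.525}$ when $L$ is large. For the CUE target, Theorem 3 then gives $\mathcal K(t)=t\,[1+o(1)]$ for $\mathcal D^{0.525}\ll t\ll\mathcal D/L$, and the exact plateau for all $t\ge q$.

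For a direct sum of CUE blocks of dimension at most $d$, we have $K(t)\ge\mathcal Dt/d$ for $t\le d$, and $\phi(t)=0$ afterwards. The relative error is then at most $4g/t+2\pi^2Ld^2/\mathcal D^2$. If $d\ll\mathcal D/\sqrt L$, the whole curve is reproduced asymptotically for $t\gg\mathcal D^{0.525}$.

## VI. Bounds for arbitrary potentials

In this section, we show that the fluctuations of $Z(t)$ always distinguish free fermions from random matrices at large $L$. Both arguments use the time weight $w(t)=(1-|t|/T)_+$ and the identity

$$
\sum_tw(t)|Z(t)|^2=\sum_{\boldsymbol n,\boldsymbol n'}F_T\big(\Theta(\boldsymbol n)-\Theta(\boldsymbol n')\big)\ge\mathcal DT. \tag{26}
$$

The inequality keeps only the diagonal terms, as in the classical power sum bound [11].

### A. Higher moments

**Theorem 4.** *Let $T>\mathcal D$ be an integer and put $\eta=1-\frac{T}{3(T-\mathcal D)}$. For every $\boldsymbol\theta$, there is a time $0<t<T$ with $|Z(t)|\ge\mathcal D^\eta$. For every ensemble and every $p\ge2$,*

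$$
\max_{0<t<T}\langle|Z(t)|^p\rangle\ge\Big(1-\frac{\mathcal D}T\Big)\mathcal D^{1+\eta(p-2)}. \tag{27}
$$

*Proof.* We combine Hermite interpolation with positive definiteness, a method familiar from energy minimization [16]. Set

$$
\kappa=\tfrac23\ln2,\qquad b_1=\frac{2\kappa+1}6,\qquad b_2=\frac{4\kappa-1}6.
$$

All three constants are positive. We claim that, for $y=\cos^2(x/2)$,

$$
-y\ln y\le\kappa y-b_1\cos x-b_2\cos2x. \tag{28}
$$

The right side is the quadratic $\kappa y-b_1(2y-1)-b_2(8y^2-8y+1)$. It agrees with $f(y)=-y\ln y$ at $y=1$, and in value and derivative at $y=1/4$. The left side minus the right side therefore equals $f'''(\zeta)(y-1/4)^2(y-1)/6$ for some $\zeta>0$. This is nonpositive because $f'''(\zeta)=\zeta^{-2}$. The case $y=0$ follows by continuity.

Put $y_j(t)=\cos^2(t\theta_j/2)$, $Y=\prod_jy_j=|Z|^2/\mathcal D^2$ and $M=\sum_twY$. Apply Eq. (28) at $x=t\theta_j$, multiply by $w\prod_{k\ne j}y_k$, and sum over $t$. The function

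$$
(b_1\cos t\theta_j+b_2\cos2t\theta_j)\prod_{k\ne j}y_k(t)
$$

is a nonnegative combination of exponentials $e^{it\omega}$. Its weighted sum is nonnegative by Eq. (5). Summing over $j$ gives

$$
\sum_twY\ln(1/Y)\le\kappa LM. \tag{29}
$$

The time $t=0$ contributes zero to the left side and one to $M$. By Eq. (26), $M\ge T/\mathcal D>1$. Thus $\mu(t)=wY/(M-1)$ is a probability distribution on the nonzero times, and

$$
\sum_{t\ne0}\mu\ln(1/Y)\le\kappa L\,\frac T{T-\mathcal D}.
$$

Since $\kappa L=\frac23\ln\mathcal D$, this says that $\sum_{t\ne0}\mu\ln|Z|\ge\eta\ln\mathcal D$. The first claim follows because $|Z(t)|$ is even in $t$.

Jensen's inequality now gives

$$
\sum_{t\ne0}w|Z|^p=\mathcal D^2(M-1)\sum_{t\ne0}\mu|Z|^{p-2}\ge(T-\mathcal D)\,\mathcal D^{1+\eta(p-2)}.
$$

Averaging over the ensemble and using $\sum_{t\ne0}w<T$ proves Eq. (27). ∎

For $T=4\mathcal D$ we have $\eta=5/9$. At some time in this window, the $p$th moment exceeds the random matrix bound (9) by a factor of at least $c_p\mathcal D^{(p-2)/18}$. Theorem 3 shows that no such excess is forced at $p=2$, so this is the exact threshold.

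As $T/\mathcal D\to\infty$, the exponent $\eta$ tends to $2/3$. It cannot be improved much. Independent uniform potentials have

$$
\langle|Z(t)|^p\rangle=\Big[\frac{\Gamma(1+p)}{\Gamma(1+p/2)^2}\Big]^L=\mathcal D^{1+(p-2)/\ln4+O((p-2)^2)},
$$

so $\eta$ in Eq. (27) cannot be replaced by any constant above $1/\ln4\approx0.721$.

### B. Typical values

The ramp of Sec. III is an average over samples that fluctuate strongly. The following inequality shows that this is unavoidable at late times.

**Theorem 5.** *For every $0<\varepsilon<1$ there is a constant $C_\varepsilon$ such that, for all $L$, all $\boldsymbol\theta$ and all integers $T\ge1$,*

$$
|Z(t)|\le C_\varepsilon e^{\varepsilon L}Q,\qquad Q\equiv\frac1{\mathcal DT}\sum_{|s|\le T}|Z(s)|^2, \tag{30}
$$

*for all but at most $\varepsilon T$ of the times $1\le t\le T$.*

*Proof.* Suppose that $|Z(t)|\ge H>0$ on a set $E\subset\{1,\dots,T\}$ with $|E|\ge\varepsilon T$. It suffices to bound $H$ by the right side of Eq. (30). We use the large spectrum of $E$, a standard tool of additive combinatorics [17].

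The function $\ln|1+e^{ix}|$ has mean zero. Truncating it from below and approximating uniformly, we find a real trigonometric polynomial $h(x)\ge\ln|1+e^{ix}|$ with mean at most $\varepsilon/4$. Let $m$ be its degree, and choose $\delta>0$ with $\delta\sum_{l\ne0}|\hat h(l)|\le\varepsilon/4$. Both depend only on $\varepsilon$.

Call $\omega$ *resonant* if $|\sum_{t\in E}e^{it\omega}|\ge\delta|E|$. For angles $\omega_i$ separated by at least $1/T$, the large sieve inequality [18] states that

$$
\sum_i\Big|\sum_{t\in E}e^{it\omega_i}\Big|^2\le(1+2\pi)T|E|.
$$

Hence every resonant angle lies within $1/T$ of one of at most $8/(\varepsilon\delta^2)$ points.

Let $J$ be the set of modes for which $l\theta_j$ is resonant for some $1\le l\le m$. Each such $\theta_j$ lies within $1/T$ of one of at most $k=\lceil8m^2/(\varepsilon\delta^2)\rceil$ centers. For $j\notin J$, the average of $h(t\theta_j)$ over $E$ is at most $\varepsilon/2$. Averaging $\ln|Z|$ over $E$ therefore gives

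$$
H\le2^{|J|}e^{\varepsilon L/2}. \tag{31}
$$

Assign each mode of $J$ to one center. A sum $\sum_{j\in J}n_j\theta_j$ is determined, up to $L/T$, by the number of occupied modes at each center. These $2^{|J|}$ sums are thus covered by $S=2L(L+1)^k$ arcs of length $1/T$.

Fix the occupations outside $J$. By the Cauchy–Schwarz inequality, at least $4^{|J|}/S$ ordered pairs of the corresponding levels lie within $1/T$ of each other. Each such pair contributes at least $T\cos1>T/2$ to Eq. (26), and all other terms are nonnegative. Summing over the $2^{L-|J|}$ outside occupations gives

$$
Q\ge2^{|J|}/(2S).
$$

Together with Eq. (31), this yields $H\le2Se^{\varepsilon L/2}Q$. The factor $S$ is a polynomial in $L$ that depends only on $\varepsilon$, which completes the proof. ∎

Suppose now that $\mathcal K(t)\le\mathcal D$ for $1\le t\le T\le\mathcal D$, as is the case for the ramp (4). Then $\langle Q\rangle\le3\mathcal D/T$. By Markov's inequality, a random sample at a uniformly random time $t\le T$ satisfies

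$$
|Z(t)|\le C_\varepsilon'\,e^{\varepsilon L}\,\mathcal D/T \tag{32}
$$

with probability at least $1-2\varepsilon$. For $T=\mathcal D^\tau$ with $\tau>2/3$ and small $\varepsilon$, this is exponentially below the random matrix scale $\sqrt T$.

These bounds are sharp up to the factor $C_\varepsilon e^{\varepsilon L}$. Take $T=2^n\le\mathcal D$, set $\theta_j=2\pi2^j/(T+1)$ for $j<n$, and set the other potentials to zero. If $z\ne1$ and $z^{T+1}=1$, then

$$
\prod_{j<n}\big|1+z^{2^j}\big|=\Big|\frac{1-z^T}{1-z}\Big|=1.
$$

Hence $|Z(t)|=\mathcal D/T$ for every $1\le t\le T$, while $Q\le3\mathcal D/T$. This example has no ramp, but it satisfies the hypothesis of Eq. (32) whenever $T\ge\mathcal D^{1/2}$.

## VII. Discussion and Conclusion

We have shown that the $L$ potentials of a non-interacting system suffice to reproduce all $2^L$ values of the CUE ramp exactly. They can do so while retaining, asymptotically, the single-particle spacing statistics of any Dyson class. The exponential ramps of Refs. [4,5] therefore depend on finer properties of the joint distribution of the potentials. They do not follow from the linearity of $\Theta(\boldsymbol n)$ and local level statistics alone.

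Our ensembles consist of a single layer of phase gates, but their angles must be specified to about $L$ binary digits. They limit what can be inferred from an averaged SFF, and we do not claim that they are generic. The higher moments give a test that survives all such tuning: for large $L$, Theorem 4 separates every ensemble of the form (1) from the many-body CUE and COE within four Heisenberg times.

Several questions remain open. We do not know whether some ensemble has $\mathcal K(t)=\min(t,\mathcal D)$ at all times, since Theorem 1 leaves sparse revivals and Theorem 3 is approximate. We have also not treated the CSE as a many-body target. Finally, the optimal exponent in Eq. (27) for $T\gg\mathcal D$ lies between $2/3$ and $1/\ln4$, and we have not determined it.
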